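# Asymptotic Normality of the Principal Lq Support Vector Machine when the Dimension is Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Artemiou and Dong (2016) derived the limiting distribution of the principal Lq support vector machine for a fixed number $p$ of predictors. We allow $p$ to be any fraction below one of the sample size $n$. For every $q>1$, the components of the estimator orthogonal to a dimension reduction space of fixed codimension have a Bahadur representation with remainder $o_P(n^{-1/2})$, and are asymptotically normal after studentization. Apart from the linearity condition for that space, the predictors need only satisfy moment and density bounds, and no model is assumed for the response. A representation with a population influence function holds whenever $p=o(n)$. Neither range of dimensions can be enlarged in general.

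**Keywords and phrases:** Bahadur representation, Linearity condition, Proportional asymptotics, Sufficient dimension reduction.

## 1. Introduction

Sufficient dimension reduction summarizes a predictor $X\in\mathbb R^p$ by linear combinations $\beta^{\mathsf T}X$ that carry all its information about a response $Y$, in the sense that
$$Y\perp\!\!\!\perp X\mid\beta^{\mathsf T}X.\tag{1}$$
The span of any such $\beta$ is a dimension reduction space. The smallest one is the central space $\mathcal S_{Y|X}$.

Building on sliced inverse regression (Li, 1991), Li, Artemiou and Li (2011) estimated $\mathcal S_{Y|X}$ from hyperplanes that separate slices of the data. Artemiou and Dong (2016) raised the hinge loss to a power $q>1$. Their main asymptotic result, Theorem 2, is a Bahadur representation for the hyperplane, from which they deduce normality of the estimated space. That theory keeps $p$ fixed, as does the later work of Jin, Ying and Yu (2019). The simulations of Artemiou and Dong, however, go up to $p/n=0.3$.

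Related results do not cover this range. The representation of Koo et al. (2008) for the ordinary support vector machine was extended to growing $p$ by Wang et al. (2019), by expanding around the population solution. Such expansions require consistency, which for sliced inverse regression holds only when $p/n\to0$ (Lin, Zhao and Liu, 2018). For $p$ proportional to $n$, the limit laws of El Karoui et al. (2013), Sur and Candès (2019), Liu (2019) and Bellec (2022) rest on normal or similarly structured predictors. Bellec's work is closest to our setting. It treats single-index models with normal predictors and a loss with Lipschitz derivative. Lei, Bickel and El Karoui (2018) allow fixed designs in a linear model, and Louart (2026) allows dependent predictor coordinates, but both require a smooth, strongly convex loss. Cattaneo, Jansson and Newey (2018) treat general designs for least squares. The Lq hinge loss is flat on a half line, and its second derivative is discontinuous for $q=2$ and unbounded for every other $q>1$.

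We prove a representation and a normal limit for all $q>1$ whenever $\limsup p/n<1$ (Theorem 1). The result concerns the estimator as it is computed, with estimated mean, covariance and dividing points, and it yields tests of predictor contributions (Theorem 2). We also extend the representation of the whole hyperplane from fixed $p$ to $p=o(n)$ (Theorem 3), and show that both ranges are sharp (Theorem 4).

The device of deleting an observation or a predictor is due to El Karoui et al. (2013). Our main new step controls the curvature near the margin by sliding one observation along the normal vector fitted without it. This requires no concentration of quadratic forms in $X$.

## 2. Principal Lq support vector machine

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, whose law and dimension may depend on $n$. The numbers $q>1$, $\lambda>0$, $H\ge2$, $k\ge 1$ and $K\ge1$ are fixed. Write $\Sigma=\operatorname{var}(X)$ and $Z=\Sigma^{-1/2}(X-EX)$, and let $\hat\Sigma$ be the sample covariance with divisor $n$.

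We allow two kinds of dividing points $q_1,\dots,q_{H-1}$. They may be nonrandom, with $1/K\le P(Y\le q_r)\le1-1/K$. For continuously distributed $Y$ they may instead be the order statistics $Y_{(\lceil nr/H\rceil)}$, and population quantities then refer to the $r/H$ quantiles. Put $y_{ir}=I(Y_i>q_r)-I(Y_i\le q_r)$. The estimator $(\hat\psi_r,\hat t_r)$ minimizes
$$\psi^{\mathsf T}\hat\Sigma\psi+\frac{\lambda}{qn}\sum_{i=1}^n\Big(\big[1-y_{ir}\{\psi^{\mathsf T}(X_i-\bar X)-t\}\big]^+\Big)^q.\tag{2}$$
Let $\hat\Psi=(\hat\psi_1,\dots,\hat\psi_{H-1})$. The central space is estimated by the span of the $d$ leading eigenvectors $\hat U$ of $\hat V=\hat\Psi\hat\Psi^{\mathsf T}$.

Let $(A,B)$ be a $p\times p$ orthogonal matrix in which $A$ has $k<p$ columns. We use three conditions.

**(C1)** The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $E|e^{\mathsf T}Z|^{q(q+7)}\le K$ for all unit vectors $e$.

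**(C2)** $Z$ has a density $f$ such that, for all unit vectors $e$ and $w$,
$$\int_{e^\perp}\operatorname*{ess\,sup}_t\,(1+|t|+|w^{\mathsf T}z|)^3f(z+te)\,dz\le K.$$

**(C3)** $Y\perp\!\!\!\perp X\mid B^{\mathsf T}X$, and $E(X\mid B^{\mathsf T}X)$ is an affine function of $B^{\mathsf T}X$.

Condition (C3) is the hypothesis of the unbiasedness theorem of Artemiou and Dong (2016), with $\beta=B$. It makes the population normal vectors orthogonal to $A$, so $A^{\mathsf T}\hat\Psi$ is pure estimation error. For fixed $p$, $B$ may be a basis of the central space. For elliptical $X$, (C3) holds for every $A$ orthogonal to $\mathcal S_{Y|X}$.

**Proposition 1** *Under (C1), condition (C2) holds, possibly with a larger $K$, if the Fisher information matrix $\int\nabla f\,\nabla f^{\mathsf T}/f$ is bounded in operator norm. For fixed $p$, it also holds if $f(z)\le C(1+\|z\|)^{-p-3}$.*

Given (C1), this covers normal and multivariate $t$ predictors, and independent components with bounded Fisher information. It also covers any random vector, however dependent, plus independent $N(0,\sigma^2I)$ noise with fixed $\sigma>0$.

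## 3. The restricted fit and variance estimation

Fix $r$, and drop it from the notation where possible. Define
$$\ell_i(s)=\frac\lambda q\{(1-y_is)^+\}^q,\qquad\varphi(m)=\lambda(q-1)m^{q-2}I(m>0),\qquad\Pi=I_n-\frac1n\mathbf 1\mathbf 1^{\mathsf T}.$$
In terms of the fitted values $u_i=\psi^{\mathsf T}(X_i-\bar X)-t$, the objective (2) is $Q(u)/n$, where
$$Q(u)=\|\Pi u\|^2+\sum_i\ell_i(u_i).$$

Let $\mathcal L\subset\mathbb R^n$ be the column space of the matrix with rows $(1,X_i^{\mathsf T}B)$. The *restricted fit* $u$ minimizes $Q$ over $\mathcal L$. It is the principal Lq support vector machine of $Y$ on $B^{\mathsf T}X$. Denote its normal vector by $\psi_r^B\in\operatorname{span}(B)$, and collect these in $\Psi^B$.

For $a\in[0,\infty)^n$, put $N(a)=2\Pi+\operatorname{diag}(a)$, and define the symmetric matrix $M(a)$ by
$$v^{\mathsf T}M(a)v=\min_{h\in v+\mathcal L}h^{\mathsf T}N(a)h.\tag{3}$$
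With $\dot\ell_i$ the derivative of $\ell_i$, the margins, scores and effective curvatures of the restricted fit are
$$m_i=1-y_iu_i,\qquad g_i=2(u_i-\bar u)+\dot\ell_i(u_i),\qquad\kappa_i=M\{\varphi(m_1),\dots,\varphi(m_n)\}_{ii}.$$
They are measurable with respect to $\mathcal F=\sigma\{(B^{\mathsf T}X_i,Y_i):i\le n\}$. Let $\xi_i=A^{\mathsf T}X_i-E(A^{\mathsf T}X_i\mid B^{\mathsf T}X_i)$ and $S_i=\operatorname{var}(\xi_i\mid B^{\mathsf T}X_i)$, and set
$$J_r=\frac1n\sum_i\kappa_{ir}S_i,\qquad\Omega_{rs}=\frac1n\sum_ig_{ir}g_{is}S_i,\qquad\Gamma=\big(J_r^{-1}\Omega_{rs}J_s^{-1}\big)_{r,s<H}.\tag{4}$$

The following algorithm estimates $\Gamma$. Steps 2 and 3 use the leave-out device of Kline, Saggio and Sølvsten (2020).

1. Compute the restricted fits, and from them $g_{ir}$ and $\kappa_{ir}$.
2. Let $\hat\xi_i$ be the error in predicting $A^{\mathsf T}X_i$ by least squares on $(1,B^{\mathsf T}X)$, fitted without observation $i$.
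3. Let $\hat S_i$ be the symmetric part of $A^{\mathsf T}(X_i-\bar X)\hat\xi_i^{\mathsf T}$.
4. Obtain $\hat\Gamma$ from (4), with $\hat S_i$ for $S_i$ and $\min(\kappa_{ir},\log n)$ for $\kappa_{ir}$.

## 4. Asymptotic results

Our main result is the following. All proofs are in the appendices.

**Theorem 1** *Suppose (C1)–(C3) hold and $\limsup p/n<1$. Then $J_r$, $\Omega_{rr}$ and their inverses are $O_P(1)$, and*
$$\sqrt n\,A^{\mathsf T}\hat\psi_r=-J_r^{-1}\frac1{\sqrt n}\sum_{i=1}^ng_{ir}\xi_i+o_P(1),\qquad r=1,\dots,H-1.\tag{5}$$
*Given $\mathcal F$, the vector $\sqrt n\operatorname{vec}(A^{\mathsf T}\hat\Psi)$ is asymptotically $N(0,\Gamma)$, meaning that the difference of the characteristic functions tends to zero in probability at each point. In particular, $\sqrt n\,\Gamma_{rr}^{-1/2}A^{\mathsf T}\hat\psi_r\to N(0,I_k)$ in distribution.*

The response may be discrete, noiseless, or independent of $X$. The conclusion passes to the estimated space.

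**Corollary 1** *Under the conditions of Theorem 1,*
$$\sqrt n\,A^{\mathsf T}\hat V=\sqrt n\,A^{\mathsf T}\hat\Psi(\Psi^B)^{\mathsf T}+o_P(1).$$
*If the gap between the $d$th and $(d+1)$th eigenvalues of $\hat V$ is bounded away from zero in probability, then also*
$$\sqrt n\,A^{\mathsf T}\hat U\hat U^{\mathsf T}=\sqrt n\,A^{\mathsf T}\hat\Psi(\Psi^B_d)^++o_P(1),$$
*where $(\Psi^B_d)^+$ is the Moore–Penrose inverse of the best rank $d$ approximation to $\Psi^B$. The remainders are measured in Frobenius norm.*

Both factors multiplying $\sqrt nA^{\mathsf T}\hat\Psi$ are $\mathcal F$-measurable, so these quantities are also conditionally asymptotically normal. Next we test the hypothesis $A\perp\mathcal S_{Y|X}$, with a statistic of the type introduced by Cook (2004).

**Theorem 2** *Under the conditions of Theorem 1, $\hat\Gamma-\Gamma=o_P(1)$, and $n\hat\psi_r^{\mathsf T}A\hat\Gamma_{rr}^{-1}A^{\mathsf T}\hat\psi_r\to\chi_k^2$ in distribution. Let $\hat\gamma_j$ be the eigenvalues of $\hat\Gamma$, and let $\chi^2_{1,j}$ be independent $\chi_1^2$ variables. The test that rejects when $n\operatorname{tr}(A^{\mathsf T}\hat VA)$ exceeds the upper $\alpha$ quantile of $\sum_j\hat\gamma_j^+\chi^2_{1,j}$ has limiting level $\alpha$.*

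When $p=o(n)$, population quantities suffice. Take $EX=0$, fix $r$, and let $\tilde Y$ be the population label. Let $\theta_0=(\psi_0^{\mathsf T},t_0)^{\mathsf T}$ minimize the population version of (2). Define
$$X^\dagger=(X^{\mathsf T},-1)^{\mathsf T},\qquad m^0=1-\tilde Y\theta_0^{\mathsf T}X^\dagger,\qquad l^0=-\lambda\tilde Y\{(m^0)^+\}^{q-1},$$
$$\mathbf H=2\operatorname{diag}(\Sigma,0)+E\{\varphi(m^0)X^\dagger X^{\dagger\mathsf T}\},\qquad s^0=(2\psi_0^{\mathsf T}XX^{\mathsf T},0)^{\mathsf T}+l^0X^\dagger.$$
In this parametrization the fitted hyperplane is $\hat\theta=(\hat\psi^{\mathsf T},\hat t+\hat\psi^{\mathsf T}\bar X)^{\mathsf T}$.

**Theorem 3** *Suppose (C1) and (C2) hold and $p=o(n)$.*

*(a) For a nonrandom dividing point,*
$$\Big\|\hat\theta-\theta_0+\mathbf H^{-1}\frac1n\sum_is_i^0\Big\|=o_P(\sqrt{p/n}).$$

*(b) Suppose also (C3), and put $g^0=2\psi_0^{\mathsf T}X+l^0$ and $J^0=E[\{2+\varphi(m^0)\}\xi\xi^{\mathsf T}]$. For either kind of dividing point,*
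$$\sqrt n\,A^{\mathsf T}\hat\psi=-(J^0)^{-1}\frac1{\sqrt n}\sum_ig_i^0\xi_i+o_P(1).\tag{6}$$

For fixed $p$, part (a) is the representation in Theorem 2 of Artemiou and Dong (2016), with one difference. They treat $\Sigma$ as known, and so have $\Sigma$ in place of $XX^{\mathsf T}$ in $s^0$. This affects the limit. For $X\sim N(0,I)$ and $k=1$, the identity $E(g^0\psi_0^{\mathsf T}X)=0$ shows that their influence function overstates the limiting variance of $\sqrt nA^{\mathsf T}\hat\psi$ by $4\|\psi_0\|^2/(J^0)^2$.

**Theorem 4** *Let $X\sim N(0,I_p)$, let $Y$ depend on $X$ only through its first $d\ge1$ coordinates, with $d$ fixed, and let $A$ be the last coordinate vector.*

*(a) If $p/n$ tends to a limit in $(0,1)$, then (6) is false.*

*(b) If $q=2$, $p<n$ and $p/n\to1$, then $\sqrt n|A^{\mathsf T}\hat\psi|\to\infty$ in probability.*

## 5. Discussion

The population influence function describes the principal Lq support vector machine up to $p=o(n)$. Root-$n$ inference remains possible beyond that range, up to any fraction of $n$ below one, once the scores and curvatures are taken from the restricted fit.

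Our regularity conditions are not nested with those of Artemiou and Dong (2016). We ask for more moments and for (C2), and we drop their continuity and convex support assumptions. Theorem 1 concerns a fixed number of directions, and requires linearity for their orthogonal complement. It does not assert that $\hat U$ is consistent as a whole, or that $\Gamma$ has a nonrandom limit. We have not treated $q=1$, or values of $H$ and $\lambda$ that grow with $n$.

## Appendix A

We use three standard tools.

**(T1)** If $G$ is a function of independent variables and $G_i$ does not depend on the $i$th, then $\operatorname{var}G\le\sum_iE(G-G_i)^2$. This is the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1).

**(T2)** Let $(x_i,\chi_i,L_i)$ be i.i.d., where the function $\chi_i$ is $L_i$-Lipschitz and $\chi_i(0)=0$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
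$$E\sup_{\|a\|\le1}\Big|\frac1n\sum_i\chi_i(a^{\mathsf T}x_i)-E\chi_1(a^{\mathsf T}x_1)\Big|\le4\{E(L_1^2\|x_1\|^2)/n\}^{1/2}.$$

**(T3)** Convex random functions on $\mathbb R^k$ that converge pointwise in probability to a finite nonrandom function converge uniformly on compact sets, in probability (Pollard, 1991).

**Proof of Proposition 1.** On almost every line, the supremum in (C2) is at most the integral of the absolute derivative in $t$. With $D=1+|e^{\mathsf T}Z|+|w^{\mathsf T}(I-ee^{\mathsf T})Z|$, the integral in (C2) is therefore at most $3ED^2+\{ED^6\int(\partial_ef)^2/f\}^{1/2}$. In the second case, the integrand is $O\{(1+\|z\|)^{-p}\}$ on $\mathbb R^{p-1}$. □

We need some preparation for Theorem 1. The letters $c,C$ denote positive constants free of $n$. Let $W$ be the standardized version of $B^{\mathsf T}X$. By (C3), $(W,\operatorname{var}(\xi)^{-1/2}\xi)$ is an orthogonal transform of $Z$. Given $\mathcal F$, the $\xi_i$ are independent with means $0$ and variances $S_i$. Let $\mathbf X$ have rows $x_i^{\mathsf T}=(1,W_i^{\mathsf T})$, so that its column space is $\mathcal L$. Write $\mathbf e_i$ for the coordinate vectors of $\mathbb R^n$.

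For an *offset* $v\in\mathbb R^n$, let $F(v)=\min_{v+\mathcal L}Q$. Denote the minimizer by $u(v)$, its margins by $m_i(v)$, and the gradient of $Q$ there by $g(v)$. Thus $g(v)\perp\mathcal L$, and $v=0$ gives the restricted fit. Call $v$ *admissible* if $\|v\|_\infty\le n^{-1/4}$. Let $v^i$ be $v$ with its $i$th entry set to zero.

The convex function $F$ is touched from above at $v$ by $v'\mapsto Q\{u(v)+v'-v\}$, so $\nabla F=g$. With $D_u(h)=Q(u+h)-Q(u)-h^{\mathsf T}\nabla Q(u)$,
$$F(v')-F(v)-g(v)^{\mathsf T}(v'-v)=D_{u(v)}\{u(v')-u(v)\}\le D_{u(v)}(v'-v).\tag{7}$$
Put $\nu(m)=1$ for $q\le2$, and $\nu(m)=1+(m^+)^{q-2}$ for $q>2$. Then
$$\|\Pi h\|^2\le D_u(h)\le C\sum_i\{|h_i|^q+\nu(1-y_iu_i)h_i^2\}.\tag{8}$$

The *secant vector* $a$ of $u$ and $u'$ has entries $\{\dot\ell_j(u_j')-\dot\ell_j(u_j)\}/(u_j'-u_j)$, read as $\varphi(1-y_ju_j)$ when $u_j'=u_j$. It satisfies $\nabla Q(u')-\nabla Q(u)=N(a)(u'-u)$. For $u(v)$ and $u(v')$ this gives
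$$g(v')-g(v)=M(a)(v'-v).\tag{9}$$

By (3), $0\le M\le N$, and $M$ is monotone and positively homogeneous as a function of $N$. For $a\ne0$, the matrix $N$ is positive definite and $M=O(O^{\mathsf T}N^{-1}O)^{-1}O^{\mathsf T}$, where $O$ is a basis of $\mathcal L^\perp$. Changing $j$ entries of $a$ therefore changes $M$ by a matrix of rank at most $j$. Finally, $|\mathcal I|\bar h^2\le2\sum_{j\in\mathcal I}h_j^2+2\|\Pi h\|^2$ for any index set $\mathcal I$, so
$$N(a)\ge cI\quad\text{if at least }c'n\text{ entries of }a\text{ are at least }c'.\tag{10}$$

**Lemma 1** *Suppose each class has at least $\pi_0n$ members, and let $\mathcal L$ be any subspace containing $\mathbf 1$. For large $n$, admissible $v$ and $u=u(v)$, the following hold with constants depending only on $q,\lambda,\pi_0$.*

*(a) $\|u\|^2+\sum_i\{m_i(v)^+\}^q\le Cn$, and each class has at least $c_0n$ margins in $[c_0,1/c_0]$.*

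*(b) $D_u(h)\ge c\min(\|h\|^2,\sqrt n\|h\|)$. If $\|h\|\le c\sqrt n$, the secant vector of $u$ and $u+h$ satisfies $N(a)\ge cI$.*

*(c) $\|u(v)-u(0)\|^2\le Cn^{3/4}$.*

*(d) If $v'=v+\sigma\mathbf e_i$ is admissible, then $\sigma\{g_i(v')-g_i(v)\}$ and $\|u(v')-u(v)\|^2$ lie between $0$ and $C[|\sigma|^q+\sigma^2\nu\{m_i(v)\}]$.*

**Proof.** The bound $Q(u)\le Q(v)\le Cn$ controls $\|\Pi u\|^2$ and $\sum(m_i^+)^q$. In each class, the average of $y_iu_i$ is then at least $-C$, and the average of $u_i$ is within $C$ of $\bar u$. Hence $|\bar u|\le C$.

Now take $v=0$ and put $T=\sum(m_i^+)^{q-1}$. Stationarity along $\mathbf 1$ says that each class contributes $T/2$. Stationarity along $u$ gives
$$2\|\Pi u\|^2=\lambda\sum(m_i^+)^{q-1}(1-m_i)\le\lambda T.$$
If at least $\pi_0n/2$ margins exceed $1/2$, then $T\ge cn$. Otherwise at least $\pi_0n/2$ of the $u_i$ are at least $1/2$, and as many are at most $-1/2$. Then $\|\Pi u\|^2\ge\pi_0n/4$, and again $T\ge cn$.

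Margins outside $[c_0,1/c_0]$ contribute at most $(c_0^{q-1}+Cc_0)n$ to $T$. By Hölder's inequality, any $j$ margins contribute at most $Cj^{1/q}n^{1-1/q}$. Taking $c_0$ small proves (a).

If $\|h\|\le c\sqrt n$, then $|h_i|\le c_0/2$ for at least half of the indices in (a), so (10) applies. Integration along $h$ and convexity give (b), and with it uniqueness of the minimizer.

For admissible $v$, (7), (8) and the case $v=0$ of (b) give (c). By (c), parts (a) and (b) extend to $u(v)$ with smaller constants. For (d), use (7), (8) and (b), together with the inequality $\sigma\phi'(\sigma)\le\phi(2\sigma)$ for nonnegative convex $\phi$. □

The volume argument in the next lemma is in the spirit of the smoothing argument in Mourtada (2022).

**Lemma 2** *For each $\eta>0$ there is $L$ such that, for large $n$, the event $\mathcal E\in\mathcal F$ on which the following hold has probability at least $1-\eta$:*

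1. *$\sum_{j\ne i}x_jx_j^{\mathsf T}\ge(n/L)I$ for every $i$;*
2. *$\sum_j|w^{\mathsf T}W_j|\le Ln\|w\|$ for every $w$;*
3. *$\max_j\|W_j\|\le n^{3/4}$;*
4. *each class has at least $\pi_0n$ members, where $\pi_0=1/\{2\max(K,H)\}$;*
5. *$\operatorname{dist}^2(y,\mathcal L)\ge n/L$.*

*The same probability bound holds for property 1 with $Z_j$ in place of $W_j$.*

**Proof.** Property 2 follows from (T2), property 3 from $E\|W\|^8\le Cn^4$, and property 4 is immediate. Let $p'$ be the dimension of $x_j$. Outside an event of probability at most $1/T$, we have $\sum\|x_j\|^2\le Tnp'$. Assume this bound.

By (C2), the density of $e^{\mathsf T}W$ at $t$ is at most $K/(1+|t|)$. For $\|\vartheta\|\ge1/2$, the law of $x_j^{\mathsf T}\vartheta$ therefore has density at most $4K$ on $[-1/4,1/4]$. Thus $E\exp\{-(x_j^{\mathsf T}\vartheta)^2/b^2\}\le Cb$, and
$$P\Big\{\sum_{j\ne i}(x_j^{\mathsf T}\vartheta)^2\le b^2n\Big\}\le e^n(Cb)^{n-1}.$$

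Suppose this sum is at most $\epsilon^2n$ at some unit vector $\vartheta^*$, where $\epsilon<1/2$. Over the ball of radius $\epsilon$ about $\vartheta^*$, the average of $\|\mathbf X(\vartheta-\vartheta^*)\|^2$ is at most $T\epsilon^2n$. So the sum is at most $9T\epsilon^2n$ on half of that ball. The last display bounds the expected volume of the set of such $\vartheta$ in $\{1/2\le\|\vartheta\|\le3/2\}$. By Markov's inequality and a union bound over $i$, our supposition has probability at most $nC_T^n\epsilon^{n-1-p'}$. This tends to zero for small $\epsilon$, because $\limsup p'/n<1$. Property 1 follows, and the argument applies equally to $Z$.

Suppose next that $\|y-\mathbf X\vartheta^*\|^2\le\epsilon^2n$. For small $\epsilon$, properties 1, 2 and 4 imply that $\|\vartheta^*\|\le C$ and that its slope part has norm at least $c$. For $\vartheta$ in a fixed neighborhood of that region, $x_j^{\mathsf T}\vartheta$ has a bounded density. Hence $P\{\sum_j(|x_j^{\mathsf T}\vartheta|-1)^2\le b^2n\}\le(Cb)^n$. The same volume comparison proves property 5, after enlarging $L$. □

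Constants may now depend on $L$. Suppose $N\ge cI$ and property 1 holds for the index $i$. Let $\zeta$ minimize $(\mathbf e_i-\mathbf X\zeta)^{\mathsf T}N(\mathbf e_i-\mathbf X\zeta)$. The minimum is $M_{ii}$, and it is at least $c\{n\|\zeta\|^2+(1-x_i^{\mathsf T}\zeta)^2\}$. Since $1\le|1-x_i^{\mathsf T}\zeta|+\|x_i\|\|\zeta\|$, we obtain
$$M_{ii}\ge\frac c{1+\|x_i\|^2/n},\qquad\|\zeta\|\le CM_{ii}\Big(\frac1{\sqrt n}+\frac{\|x_i\|}n\Big).\tag{11}$$

In the next two lemmas, $v$ is admissible and $v_j$ is a function of $\xi_j$. Given the observations other than $i$, the entire label vector has at most two possible values, one for each sign of $y_i$. This is true for both kinds of dividing points. We bound nonnegative expectations by summing over these two candidates, so the labels may be held fixed while $X_i$ varies.

Let $\mathcal E_i\supset\mathcal E$ be the event that property 4 holds, property 1 holds for this $i$, and property 2 holds with the sum over $j\neq i$. For a fixed candidate, this event depends only on the other observations. Let $\tilde\vartheta=(\tilde\alpha,\tilde w)$ be the coefficients fitted with offset $v$ after deleting observation $i$. Put $\tilde u=\mathbf X\tilde\vartheta+v$ and $R=1+|\tilde w^{\mathsf T}W_i|$. On $\mathcal E_i$, Lemma 1(a) gives $\|\tilde\vartheta\|\le C$.

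**Lemma 3** *Write $u=u(v)=\mathbf X\vartheta+v$. On $\mathcal E_i$,*
$$|u_i|+\{m_i(v)^+\}^{q-1}+|g_i(v)|\le CR^{\max(1,q-1)}.$$
*In particular, the left side has bounded eighth moment on $\mathcal E$. If $q\le2$ and $R\le n^{1/4}$, then also*
$$\|u-\tilde u\|\le CR,\qquad\|\vartheta-\tilde\vartheta\|\le CR/\sqrt n,\qquad g_i(v)(\tilde u_i-u_i)\ge-CR^2/\sqrt n.\tag{12}$$

**Proof.** Write $Q=Q_{-i}+P_i$, where $Q_{-i}$ is the objective for the deleted sample and $P_i(u)=(1-1/n)(u_i-\bar u_{-i})^2+\ell_i(u_i)$. From $Q(u)\le Q(\tilde u)$,
$$\{Q_{-i}(u)-Q_{-i}(\tilde u)\}+P_i(u)\le P_i(\tilde u)\le CR^{\max(2,q)}.$$
Both terms on the left are nonnegative. Lemma 1(a,b) and property 1 now give all the inequalities except the last. The moment bound follows from (C1), since $\tilde w$ is independent of $W_i$.

Let $h=\tilde u-u$. At $u$, the derivative along $h$ is zero for $Q$ and nonpositive for $Q_{-i}$, hence nonnegative for $P_i$. This says $g_ih_i\ge2(u_i-\bar u)\bar h_{-i}$, and the right side is at least $-CR^2/\sqrt n$. □

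The next lemma is the key estimate near the margin.

**Lemma 4** *Let $q\le2$, and let $\sigma$ be a function of $\xi_i$ with $0<|\sigma|\le n^{-1/4}$. There is an event $\mathcal A_i$, not depending on $\sigma$, with $P(\mathcal A_i)\le Cn^{-q}$, such that for small $\delta$ and $n\ge n_0(\delta)$,*
$$E\Big[(1+\|\xi_i\|^2)\frac{g_i(v^i+\sigma\mathbf e_i)-g_i(v^i)}\sigma\,I\{|m_i(v^i)|\le\delta\}\,I(\mathcal E\setminus\mathcal A_i)\Big]\le C\delta^{q-1}.$$
*The bound is uniform in $v$ and $\sigma$. If $v=0$, then $\mathcal A_i\in\mathcal F$.*

**Proof.** Fix the other observations and a candidate label vector for which $\mathcal E_i$ holds. Write $\tilde w=\rho e$ with $\rho\geq 0$ and $\|e\|=1$, and write $W_i=z+te$ with $z\perp e$. Let $\mathcal A_i$ be the event that $|t|>n^{1/8}$ for one of the candidates. Its probability is at most $Cn^{-q}$ by (C1).

Fix $z$ with $\|z\|\le n^{3/4}$. Let $\gamma(t,\sigma)$ be the $i$th score when $W_i=z+te$ and the offset is $v^i+\sigma\mathbf e_i$. Let $\mathcal T$ be the set of $|t|\le n^{1/8}$ at which $|m_i(v^i)|\le\delta$. We may assume that $\mathcal T$ is nonempty.

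*Step 1: $\rho(1+|t|)\ge c_1$ on $\mathcal T$, for a small constant $c_1$.* Suppose not. Then $R\le2$, and property 2 gives $\sum_{j\ne i}|\tilde u_j-\tilde\alpha|\le\{Lc_1+o(1)\}n$. By Lemma 1(a), at least $c_0(n-1)$ of these $j$ satisfy $y_i\tilde u_j\le1-c_0$. Hence $y_i\tilde\alpha\le1-c_0+Cc_1+o(1)$.

Both $\tilde u_i$ and $\bar u$ are within $Cc_1+o(1)$ of $\tilde\alpha$. So for small $c_1$, both $y_i\tilde u_i$ and $y_i\bar u$ are at most $1-c_0/2$. Since $|1-y_iu_i|\le\delta$,
$$y_i(\tilde u_i-u_i)\le-c_0/2+\delta,\qquad y_ig_i\ge c_0-2\delta-\lambda\delta^{q-1}.$$
For small $\delta$ this contradicts the last inequality of (12). In particular, $\rho\ge cn^{-1/8}$.

*Step 2: moving $t$ acts like changing the offset.* Consider $(t,\sigma)$ and $(t',\sigma')$ with $|t|,|t'|\le2n^{1/8}$ and $|\sigma|,|\sigma'|\le n^{-1/4}$. Use primes for the second fit, let $w'$ be its slope, and let $\mathbf X$ be the design of the first fit. For both fits, $R\le C\rho n^{1/8}$. By (12) they differ by $o(\sqrt n)$, so their secant vector satisfies $N\ge cI$. With $e^\circ=(0,e^{\mathsf T})^{\mathsf T}$, the two stationarity equations give
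$$u'-u=\mathbf X(\vartheta'-\vartheta)+\omega\mathbf e_i,\qquad\mathbf X^{\mathsf T}(g'-g)=-(t'-t)g_i'e^\circ,$$
where $\omega=\sigma'-\sigma+(t'-t)e^{\mathsf T}w'$. Multiply $g'-g=N(u'-u)$ by $(\mathbf e_i-\mathbf X\zeta)^{\mathsf T}$, with $\zeta$ as in (11). This yields
$$g_i'-g_i=M_{ii}\,\omega-(t'-t)g_i'\,\zeta^{\mathsf T}e^\circ.$$
Here $e^{\mathsf T}w'=\rho\{1+O(n^{-3/8})\}$ by (12), $|g_i'|\le C\rho n^{1/8}$ by Lemma 3, and $\|\zeta\|\le CM_{ii}n^{-1/4}$ by (11). Therefore, uniformly,
$$\gamma(t',\sigma')-\gamma(t,\sigma)=M_{ii}\big[\sigma'-\sigma+(t'-t)\rho\{1+o(1)\}\big],\qquad M_{ii}>0.$$
So $\gamma(\cdot,0)$ is increasing. Moreover, with $b=2|\sigma|/\rho=o(1)$,
$$\gamma(t-b,0)\le\gamma(t,\sigma)\le\gamma(t+b,0)\qquad\text{for }|t|\le n^{1/8}.$$

*Step 3: integration.* For $t\in\mathcal T$ we have $|u_i-y_i|\le\delta$ and $|\dot\ell_i(u_i)|\le\lambda\delta^{q-1}$. Also, $\bar u$ is within $o(1)$ of the mean of the deleted fit, which is free of $t$. By Lemma 1(d), $\gamma(t,\sigma)-\gamma(t,0)=o(1)$. Hence both scores lie in one interval, free of $t$, of length $C\delta^{q-1}$.

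Let $\bar\gamma$ be $\gamma(\cdot,0)$ clipped to that interval. Since $\bar\gamma$ is nondecreasing,
$$\int_{\mathcal T}|\gamma(t,\sigma)-\gamma(t,0)|\,dt\le\int_{|t|\le n^{1/8}}\{\bar\gamma(t+b)-\bar\gamma(t-b)\}\,dt\le Cb\,\delta^{q-1}.$$
By Step 1,
$$\int_{\mathcal T}\frac{\gamma(t,\sigma)-\gamma(t,0)}\sigma\,\frac{dt}{1+|t|}\le C\delta^{q-1}.$$
Both $\xi_i$ and $\sigma$ are constant along this line. Multiply by $(1+\|\xi_i\|^2)\operatorname{ess\,sup}_t(1+|t|)f$, and integrate over the remaining coordinates using (C2). □

For $q\le2$, remove from $\mathcal E$ the union of the events $\mathcal A_i$ belonging to $v=0$. This costs probability $O(n^{1-q})$. The resulting event, still called $\mathcal E$, lies in $\mathcal F$ and is symmetric in the observations. Let $E^*$ and $P^*$ denote expectation and probability restricted to it. Define
$$\mathcal B_\delta=\{j:\ m_j(0)>1/\delta,\ \text{ or }\ q\le2\text{ and }|m_j(0)|<\delta\}.$$

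**Lemma 5** *We have*
$$\lim_{\delta\to0}\limsup_nP^*(i\in\mathcal B_\delta)=0,\qquad\lim_{T\to\infty}\limsup_nE^*\{(1+\|\xi_i\|^2)\kappa_iI(\kappa_i>T)\}=0.$$

**Proof.** Lemma 1(a) and exchangeability give $P^*(m_i>1/\delta)\le C\delta^q$. For $q\le2$, the quotient in Lemma 4 is at least $c/(1+\|x_i\|^2/n)$, by (9) and (11). Splitting according to whether $\|x_i\|^2\le Tn$ gives
$$\limsup_nP^*(|m_i|\le\delta)\le CT\delta^{q-1}+C/T\qquad\text{for all }T\ge1.$$
This proves the first claim.

We have $\kappa_i\le2+\varphi(m_i)$, so for $q\ge2$ the second claim follows from Lemma 3. For $q<2$, the inequality $\kappa_i>2+\varphi(\delta)$ forces $|m_i|\le\delta$. Take $v=0$ in Lemma 4 and let $\sigma\to0$. Each secant has lower limit at least $\varphi(m_j)$, so by (9) the quotient has lower limit at least $\kappa_i$. Fatou's lemma completes the proof. □

Now fix $s\in\mathbb R^k$ and take $v_j=n^{-1/2}s^{\mathsf T}\xi_j\,I(|s^{\mathsf T}\xi_j|\le n^{1/4})$. For $0<\tau\le1$ put
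$$\tilde\kappa_i=\{g_i(\tau v)-g_i(\tau v^i)\}/(\tau v_i),$$
with $\tilde\kappa_i=\kappa_i$ if $v_i=0$.

**Lemma 6** *$E^*(n\tau v_i^2|\tilde\kappa_i-\kappa_i|)\to0$, uniformly in $\tau$.*

**Proof.** We first show that $\tilde\kappa_i-\kappa_i\to0$ in $P^*$-probability. The set $\mathcal M=\{j:|u_j(\tau v)-u_j(0)|>n^{-1/16}\}$ has $O(n^{7/8})$ elements, by Lemma 1(c). Fix $0<\delta'<\delta$, and let $\mathcal G$ be the complement of $\mathcal B_\delta\cup\mathcal M$. For $i\in\mathcal G$ and large $n$, Lemma 1(d) gives $\|u(\tau v)-u(\tau v^i)\|\le n^{-1/16}$.

Consider the secant vectors of all these pairs, together with the vector $(\varphi\{m_j(0)\})_j$. Let $a^+$ and $a^-$ be their coordinatewise maximum and minimum. By (9) and monotonicity,
$$\sum_{i\in\mathcal G}|\tilde\kappa_i-\kappa_i|\le\sum_{i\in\mathcal G}\{M(a^+)-M(a^-)\}_{ii}.$$
Off $\mathcal B_{\delta'}\cup\mathcal M$, uniform continuity of $\varphi$ on the relevant set gives $a_j^+-a_j^-=o(1)$ uniformly. Also $a_j^+\le C_\delta$ on $\mathcal G$, and $N(a^-)\ge cI$ by Lemma 1(a) and (10).

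Let $a^\circ$ equal $a^-$ on $\mathcal B_{\delta'}\cup\mathcal M$ and $a^+$ elsewhere. Then $N(a^\circ)\le\{1+o(1)\}N(a^-)$, and the same inequality holds for $M$. The matrix $M(a^+)-M(a^\circ)$ has rank at most $|\mathcal B_{\delta'}\cup\mathcal M|$, and its $\mathcal G\times\mathcal G$ block lies between $0$ and $C_\delta I$. Hence
$$\sum_{i\in\mathcal G}|\tilde\kappa_i-\kappa_i|\le C_\delta\{|\mathcal B_{\delta'}|+o(n)\}.$$
Let $n\to\infty$, then $\delta'\to0$, then $\delta\to0$. Exchangeability and Lemma 5 give the claimed convergence, uniformly in $\tau$.

In view of Lemma 5 and (C1), it remains to show that
$$\lim_{T\to\infty}\limsup_n\,\sup_\tau E^*\{n\tau v_i^2\tilde\kappa_iI(\tilde\kappa_i>T)\}=0.$$
For $q\ge2$, Lemma 1(d) gives $\tilde\kappa_i\le C\nu\{m_i(\tau v^i)\}$ when $v_i\neq0$, and Lemma 3 applies.

Let $q<2$ and $v_i\ne0$. If $|m_i(\tau v^i)|>\delta$, then Lemma 1(d) and (9) give $\tilde\kappa_i\le2+\varphi(\delta/2)$ for large $n$. Otherwise, Lemma 4 bounds the contribution outside $\mathcal A_i$ by $C\delta^{q-1}$. On $\mathcal A_i$, use $n\tau v_i^2\tilde\kappa_i\le Cn|v_i|^q$, from Lemma 1(d). That contribution is at most $Cn^{1-q/2}P(\mathcal A_i)^{1/2}=O(n^{1-q})$. □

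**Proof of Theorem 1.** Put $G(v)=F(v)-F(0)-g(0)^{\mathsf T}v$. For $v$ as in Lemma 6,
$$G(v)=\int_0^1\sum_i\big[\tau v_i^2\tilde\kappa_i+v_i\{g_i(\tau v^i)-g_i(0)\}\big]\,d\tau.$$
Given $\mathcal F$, the factors of the second term are independent. Since $E(\xi_i\mid\mathcal F)=0$ and $E\|\xi_i\|^8\le C$, the variable $E(v_i\mid\mathcal F)$ has $L^2$ norm $O(n^{-5/4})$. By Lemma 3, the second terms contribute $o_P(1)$ to $E\{G(v)\mid\mathcal F\}$. Lemma 6 replaces $\tilde\kappa_i$ by $\kappa_i$ in the first terms, and Lemma 5 removes the truncation in $v_i$. Thus, on $\mathcal E$,
$$E\{G(v)\mid\mathcal F\}=\tfrac12s^{\mathsf T}Js+o_P(1).$$

Next, (T1) and convexity give
$$E^*\operatorname{var}\{G(v)\mid\mathcal F\}\le E^*\Big((s^{\mathsf T}\xi_i)^2\big[\{g_i(v)-g_i(0)\}^2+\{g_i(v^i)-g_i(0)\}^2\big]\Big).$$
Both score differences tend to zero in $P^*$-probability, by Lemma 1(c,d), exchangeability and continuity of $\dot\ell_i$. Their eighth moments are bounded by Lemma 3. So the right side tends to zero.

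Let $\Xi$ have rows $\xi_i^{\mathsf T}$. With probability tending to one, $v=\Xi s/\sqrt n$. As $\eta$ in Lemma 2 is arbitrary,
$$G(\Xi s/\sqrt n)=\tfrac12s^{\mathsf T}Js+o_P(1).\tag{13}$$
Lemma 5 gives $J=O_P(1)$. On the event $\|J\|\le T$, add $s^{\mathsf T}(TI-J)s/2$ to both sides and apply (T3). This makes (13) uniform on compact sets. By (7), (8) and the last assertion of Lemma 2,
$$G(\Xi s/\sqrt n)\ge\operatorname{dist}^2(\Xi s/\sqrt n,\mathcal L)\ge c\|s\|^2$$
with probability at least $1-\eta$. Hence $J^{-1}=O_P(1)$.

The vector $\sqrt nA^{\mathsf T}\hat\psi$ minimizes the convex function $s^{\mathsf T}n^{-1/2}\sum g_i\xi_i+G(\Xi s/\sqrt n)$, whose linear coefficient is $O_P(1)$. Compare its value at the minimizer of the approximating quadratic with its values on a small sphere about that point. This proves (5). Conditional normality follows from Lyapunov's theorem, since Lemma 3 gives $n^{-3/2}\sum_i|g_{ir}|^3E(\|\xi_i\|^3\mid\mathcal F)=O_P(n^{-1/2})$. The same lemma gives $\Omega_{rs}=O_P(1)$.

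It remains to bound $\Omega_{rr}$ from below. For the label $\pm1$, let $b_\pm$ be the zero of $b\mapsto2(b-\bar u)+\dot\ell(b)$. This function has slope at least $2$, so $|g_i|\ge2|u_i-b_{y_i}|$. Subtracting the two defining equations gives
$$b_+-b_-=\tfrac\lambda2\big[\{(1-b_+)^+\}^{q-1}+\{(1+b_-)^+\}^{q-1}\big],$$
which forces $b_+-b_-\ge\min(1,\lambda2^{-q})$. Since $u,\mathbf 1\in\mathcal L$,
$$\|g\|\ge c\operatorname{dist}(y,\mathcal L).\tag{14}$$
By property 5 and $\sum g_i^4=O_P(n)$, a positive fraction of the $|g_i|$ are bounded away from zero, with probability arbitrarily close to one.

For a unit vector $a\in\mathbb R^k$, (C2) shows that the essential supremum of the conditional density of $a^{\mathsf T}\xi$ given $W$ has bounded mean. A density bounded by $T$ has variance at least $1/(12T^2)$, so $P(a^{\mathsf T}S_ia\le\epsilon)\le C\sqrt\epsilon$. By the uniform law of large numbers for half spaces, the fraction of such indices is at most $C\sqrt\epsilon+o_P(1)$, simultaneously for all $a$. Taking $\epsilon$ small gives $\Omega_{rr}^{-1}=O_P(1)$. □

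**Proof of Corollary 1.** By (5) and (13), $G(\Xi A^{\mathsf T}\hat\psi)=O_P(1)$. Then (7) and Lemmas 1 and 2 give $\|\hat\Psi-\Psi^B\|=O_P(n^{-1/2})$ and $\|\Psi^B\|=O_P(1)$. This proves the first claim.

For the second, $\hat U\hat U^{\mathsf T}=\hat\Psi\hat\Psi_d^+$. Also $\Psi_d^+=h(\Psi^{\mathsf T}\Psi)\Psi^{\mathsf T}$, where $h$ inverts a matrix on its leading $d$-dimensional eigenspace and is zero on the complement. The map $h$ is uniformly continuous on bounded sets of positive semidefinite matrices of order $H-1$ with eigenvalue gap bounded below. □

**Proof of Theorem 2.** Let $\mathbf R$ be the projection on $\mathcal L^\perp$. Then $\hat\xi_i=\sum_j\mathbf R_{ij}\xi_j/\mathbf R_{ii}$, and $1/\mathbf R_{ii}\le1+L\|x_i\|^2/n$ on $\mathcal E$. Write $A^{\mathsf T}(X_i-\bar X)=\xi_i+\mu_i-\bar\xi$, where $\mu_i$ is $\mathcal F$-measurable. Let $a_i$ be $g_{ir}g_{is}$ or $\min(\kappa_{ir},\log n)$, and put $b_i=a_i/\mathbf R_{ii}$. Lemma 3 and (C1) give
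$$\sum b_i^2=O_P(n\log^2n),\qquad T_n:=\max_i(1+\operatorname{tr}S_i+\|\mu_i\|^2)=O_P(n^{1/4}).$$
The matrix $n^{-1}\sum a_i(\hat S_i-S_i)$ is the symmetric part of
$$\frac1n\sum_ia_i(\xi_i\xi_i^{\mathsf T}-S_i)+\frac1n\sum_{i\ne j}b_i\mathbf R_{ij}\xi_i\xi_j^{\mathsf T}+\frac1n\sum_{i,j}b_i\mathbf R_{ij}\mu_i\xi_j^{\mathsf T}-\bar\xi\,\frac1n\sum_{i,j}b_i\mathbf R_{ij}\xi_j^{\mathsf T}.$$
Given $\mathcal F$, the first average has second moment $O_P(n^{-1}\log^2n)$. Because $\mathbf R$ is a projection, each of the other three has second moment at most $CT_n^2n^{-2}\sum b_i^2=o_P(1)$. Also $\bar\xi=o_P(1)$, and Lemma 5 removes the truncation of $\kappa_i$. Hence $\hat\Gamma-\Gamma=o_P(1)$.

The remaining claims follow from Theorem 1. Indeed, $\operatorname{tr}\Gamma$ is bounded away from zero and infinity in probability, and the distribution function and quantiles of $\|N(0,\Gamma)\|^2$ are continuous in $\Gamma\ne0$. □

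## Appendix B

**Proof of Theorem 3.** (a) By equivariance and (C1), we may take $\Sigma=I$. The proof of Lemma 1, with expectations in place of averages, gives $\|\theta_0\|\le C$ and $\mathbf H\ge cI$. It also shows that each class has mass at least $c_0$ with $m^0\in[c_0,1/c_0]$. We claim that for $q\le2$ and small $\delta$,
$$\sup_{\|a\|=1}E\{(a^{\mathsf T}X^\dagger)^2|m^0|^{q-2}I(|m^0|\le\delta)\}\le C\delta^{q-1}.\tag{15}$$
Write $\psi_0=\rho e$. If $\rho$ is small, the mass bound and Chebyshev's inequality give $|t_0|\le1-c_0/2$. So in all cases $\rho(1+|e^{\mathsf T}X|)\ge c$ when $|m^0|\le\delta$. Along a line in direction $e$, the integral of $|m^0|^{q-2}I(|m^0|\le\delta)$ is at most $C\delta^{q-1}/\rho$ for each label. Now (C2) yields (15).

Put $u^0=\theta_0^{\mathsf T}X^\dagger$ and $b(h)=\ell(u^0+h)-\ell(u^0)-h\dot\ell(u^0)$. For $\Delta=(\Delta_\psi,\Delta_t)$ define the convex function
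$$\phi(\Delta)=(\Delta_\psi^{\mathsf T}X)^2+b(\Delta^{\mathsf T}X^\dagger).$$
Call $m^0$ *regular* if $m^0\le1/\delta$ and, when $q\le2$, $|m^0|\ge\delta$. Uniformly over regular margins, $b(h)=\{\varphi(m^0)/2+o(1)\}h^2$ as $h\to0$. For all margins, $b(h)\le Ch^2|m^0|^{q-2}$ if $q\le2$, while the bound in (8) applies if $q>2$. With (15) and (C1), it follows that $\mathbf H\le CI$ and, uniformly in $n$,
$$E\phi(\Delta)=\tfrac12\Delta^{\mathsf T}\mathbf H\Delta+o(\|\Delta\|^2)\ \text{ as }\Delta\to0,\qquad E\phi(\Delta)\le C(\|\Delta\|^2+\|\Delta\|^{\max(2,q)}).\tag{16}$$

Let $r_n=\sqrt{p/n}$, $\bar s=n^{-1}\sum s_i^0$ and $\Phi=n^{-1}\sum\phi_i$. Since $\|\bar X\|=O_P(r_n)$, the change in the objective from $\theta_0$ to $\theta_0+\Delta$ is
$$\bar s^{\mathsf T}\Delta+\Phi(\Delta)+o_P(r_n^2),\tag{17}$$
uniformly for $\|\Delta\|\le Tr_n$.

For a lower bound, let $\chi(h)=\min(h^2,T')$. For $\|a\|\le T$,
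$$r_n^{-2}\phi_i(r_na)\ge\chi(a_\psi^{\mathsf T}X_i)+\tfrac12\varphi(m_i^0)I(m_i^0\text{ regular})\chi(a^{\mathsf T}X_i^\dagger)-o(1).$$
By (T2), the average of the right side is uniformly within $o_P(1)$ of its mean. That mean is arbitrarily close to $a^{\mathsf T}\mathbf Ha/2$ for large $T'$ and small $\delta$. Therefore
$$\Phi(\Delta)\ge\tfrac12\Delta^{\mathsf T}\mathbf H\Delta-o_P(r_n^2)\quad\text{uniformly for }\|\Delta\|\le Tr_n.\tag{18}$$

We need a matching upper bound only at $\Delta^*=-\mathbf H^{-1}\bar s$. Write $\Delta^*=\Delta'+\Delta''$ with $\Delta''=-\mathbf H^{-1}s_i^0/n$, so that $\Delta'$ is independent of observation $i$. Since $Es^0=0$, the Marcinkiewicz–Zygmund inequality and (C1) bound the moments of $\|\Delta^*\|/r_n$ and $\|\Delta'\|/r_n$ of order $\max(4,q)$. By convexity,
$$\phi_i(\Delta^*)\le(1-\epsilon)\phi_i\{\Delta'/(1-\epsilon)\}+\epsilon\phi_i(\Delta''/\epsilon).$$
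Apply (16) to the first term. Since $\|\Delta''\|\|X_i^\dagger\|\le Cn^{-1}\|X_i^\dagger\|^2(|l_i^0|+|\psi_0^{\mathsf T}X_i|)$, the bound in (8) and (C1) show that the second has mean $O(r_n^4+r_n^{2q})=o(r_n^2)$. As $\epsilon$ is arbitrary, the variable
$$U_n=r_n^{-2}\{\Phi(\Delta^*)-\tfrac12\Delta^{*\mathsf T}\mathbf H\Delta^*\}$$
satisfies $\limsup EU_n\le0$. Its negative part is uniformly integrable, and tends to zero in probability by (18). Hence $U_n=o_P(1)$.

By (17) and (18), with probability tending to one, the objective is larger everywhere on the sphere $\|\Delta-\Delta^*\|=\epsilon r_n$ than at its center. Convexity proves (a).

(b) Because $E(\xi\mid W,Y)=0$, the population minimizer over $\operatorname{span}(B)$ is stationary in the remaining directions. Thus $\psi_0\in\operatorname{span}(B)$, the vector $u^0=(u_i^0)$ lies in $\mathcal L$, and $g_i^0$ is $\mathcal F$-measurable.

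With population labels, the gradient of the sample objective at $\theta_0$ has norm $O_P(r_n)$. With probability tending to one, sample and population labels differ only when $Y_i$ lies in a nonrandom interval of probability $\epsilon$. By (T2), this changes the gradient by $O_P(\sqrt\epsilon+r_n)$. So the gradient is $o_P(1)$ for both kinds of dividing points.

The coefficients of $u^0$ and $u(0)$ are $O_P(1)$, and convexity gives $Q(u^0)-Q\{u(0)\}=o_P(n)$. By Lemma 1(b), $\|u(0)-u^0\|^2=o_P(n)$. Consequently $m_i-m_i^0$ and $g_i-g_i^0$ tend to zero in probability. Lemma 3 then gives $n^{-1}\sum(g_i-g_i^0)^2\operatorname{tr}S_i=o_P(1)$, so $g_i^0$ may replace $g_i$ in (5).

At the restricted fit, $N-M$ is positive semidefinite with rank at most $p$. Its block off $\mathcal B_\delta$ therefore has trace at most $C_\delta p=o(n)$. By Lemma 5, $\kappa_i-2-\varphi(m_i^0)\to0$ in probability. Lemma 5, (15) and (C1) supply uniform integrability, so $J-J^0=o_P(1)$. This proves (6). □

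**Proof of Theorem 4.** Here $\xi_i$ is standard normal and independent of $\mathcal F$. Let $\mathcal L_d$ be spanned by $\mathbf 1$ and the first $d$ predictor columns. Then $\mathcal L$ is spanned by $\mathcal L_d$ and $p-d-1$ further normal columns. These are independent of $(\mathcal L_d,y,g^0)$, because $\psi_0$ is supported on the first $d$ coordinates, by the stationarity argument above. Let $\mathbf P$ be the projection on $\mathcal L$.

(a) Given $\mathcal F$, the difference of the leading terms in (5) and (6) is centered normal. Since $\mathbf Pg=0$, its variance is
$$\frac1n\Big\|\frac gJ-\frac{g^0}{J^0}\Big\|^2\ge\frac{\|\mathbf Pg^0\|^2}{n(J^0)^2}\ge\Big\{\frac pn+o_P(1)\Big\}\frac{\|g^0\|^2}{n(J^0)^2}.$$
The proof of (14) applies to $g^0$, with $-t_0$ in place of $\bar u$ and with the population labels. By Lemma 2, the variance is therefore bounded away from zero in probability, and (6) fails.

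(b) The ratio $\operatorname{dist}^2(y,\mathcal L)/\operatorname{dist}^2(y,\mathcal L_d)$ has the $\operatorname{Beta}\{(n-p)/2,(p-d-1)/2\}$ distribution. Apply property 5 of Lemma 2 to $\mathcal L_d$, and use (14). This shows that $\|g\|^2/(n-p)$ is bounded away from zero in probability.

Put $\hat b=A^{\mathsf T}\hat\psi$ and $G_1(b)=G(b\Xi)=G\{b(I-\mathbf P)\Xi\}$. Stationarity, convexity, (7) and (8) with $q=2$ give
$$|g^{\mathsf T}\Xi|=|G_1'(\hat b)|\le G_1(2\hat b)/|\hat b|\le C|\hat b|\,\|(I-\mathbf P)\Xi\|^2.$$
Here $g^{\mathsf T}\Xi/\|g\|$ is standard normal and $\|(I-\mathbf P)\Xi\|^2\sim\chi^2_{n-p}$. Hence $\sqrt{n-p}\,|\hat b|$ is bounded away from zero in probability, and $\sqrt n|\hat b|\to\infty$. □
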